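\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\begin{center}
{\large\bf Simultaneous Inference with the Untruncated Sample Mean\\ in Ultra High Dimensions}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
With $2+\theta$ moments in each coordinate, the Gaussian approximation for the mean of $n$ i.i.d.\ vectors in $\R^p$ breaks down once $p$ exceeds a power of $n$. We find the law that replaces it: the same Gaussian vector plus an independent compound Poisson vector, built from the parts of the observations that truncation removes. For every covariance matrix, the error over rectangles is at most of order $\{(\log p)^{4+3\theta}/n^\theta\}^{1/(4+2\theta)}$, and no independent correction has a better worst-case error. In this regime the usual bootstraps can have limiting coverage zero, and the law of the maximum statistic cannot be estimated consistently. Nevertheless, a resampling method that leaves the outliers in place gives the ordinary simultaneous $t$ intervals asymptotically exact coverage whenever $\log p=o(n^{\theta/(4+3\theta)})$.
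\end{abstract}

\section{Introduction}
Suppose that $X_1,\ldots,X_n$ are independent copies of a random vector in $\R^p$ with mean $\mu$, covariance matrix $\Sigma$ and coordinate variances $\sigma_j^2>0$. Let $\hat\mu$ be the sample mean and $Y\sim N(0,\Sigma)$. Following Chernozhukov, Chetverikov and Kato (2013, 2017), simultaneous inference for $\mu$ usually rests on the closeness of $\sqrt n(\hat\mu-\mu)$ and $Y$ in the distance
\[
\rho(V,V')=\sup_A|\Prob(V\in A)-\Prob(V'\in A)|,
\]
where $A$ ranges over rectangles with sides parallel to the axes. Assume only that, for some $\theta>0$,
\begin{equation}\label{mom}
\max_{j\le p}\E|(X_{1j}-\mu_j)/\sigma_j|^{2+\theta}\le M_\theta .
\end{equation}
Then the Gaussian approximation can fail completely when $p$ grows a little faster than $n^{\theta/2}$; see Zhang and Wu (2017) and Kock and Preinerstorfer (2024). Lou and Wu (2017) concluded that inference based on $\hat\mu$ is confined to polynomial dimensions. They turned to a truncated mean and, for $\theta\le1$, proved a Gaussian approximation for it under the condition $\delta_n\to0$, where
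\begin{equation}\label{delta}
\delta_n=\Big(\frac{M_\theta^2L^{4+3\theta}}{n^\theta}\Big)^{1/(4+2\theta)},\qquad L=\log(ep).
\end{equation}

Later work has mostly either changed the estimator or strengthened the assumption. Resende (2024), Kock and Preinerstorfer (2025) and Su (2027) use trimmed, winsorized or clipped means. The sharp bounds of Chernozhukov, Chetverikov, Kato and Koike (2026) for $\hat\mu$, and the bounds of Chang et al.\ (2025) for self-normalized sums, involve moments of $|X_1|_\infty=\max_j|X_{1j}|$. Under (\ref{mom}) these can grow like a power of $p$. Non-Gaussian approximations are known for regularly varying tails (Hill, 2026), and over polyhedra with constants depending on the number of faces (G\"otze and Zaitsev, 2021). Self-normalized moderate deviations (Jing, Shao and Wang, 2003) justify Bonferroni intervals under (\ref{mom}), but these ignore the dependence and can be very conservative. This leaves two questions. What is the law of $\hat\mu$ beyond the polynomial range? Can the ordinary simultaneous intervals still be calibrated exactly there?

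Section \ref{secGP} answers the first question. Within distance $C\delta_n$, the vector $\sqrt n(\hat\mu-\mu)$ is distributed as $Y+\Pi$, where $\Pi$ is an explicit compound Poisson vector independent of $Y$. The order $\delta_n$ is optimal among all independent corrections of $Y$. Thus the condition of Lou and Wu marks exactly the range in which $N(0,\Sigma)$ is always an approximate convolution factor of the law of the \emph{untruncated} mean.

The difficulty is the independence. In fixed dimension one sets aside the few observations that contain an outlier. In exponential dimension every observation may contain many outliers, and the outliers may even determine the whole sample. We use instead the fact that each \emph{coordinate} contains only $O(L)$ of them, together with a weighted anti-concentration inequality that builds on an argument of Kane (2014).

Section \ref{secSCI} answers the second question. The multiplier, empirical and half sampling bootstraps can all have limiting coverage zero as soon as $p$ grows faster than every power of $n$. No procedure can estimate the law of the maximum statistic consistently in that range. Asymptotically exact coverage is restored by resampling the winsorized data and adding back, unchanged, what winsorization removed. The method does not use $\theta$, $M_\theta$ or an estimate of $\Sigma$.

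Throughout, $c$ and $C$ denote positive absolute constants, and inequalities between vectors are coordinatewise. In asymptotic statements, $p$ and the law of $X_1$ may depend on $n$.

\section{The sample mean vector and a Gaussian--Poisson approximation theory}\label{secGP}
Since $\rho$ is invariant under coordinatewise changes of location and scale, we take $\mu=0$ and $\sigma_j=1$ in this section. Let $t_\kappa(x)=(x\wedge\kappa)\vee(-\kappa)$ act on each coordinate. Extend the sample to an infinite i.i.d.\ sequence, let $\nu$ be an independent Poisson variable with mean $n$, and put
\[
\Pi_\kappa=\frac1{\sqrt n}\sum_{i=1}^{\nu}\{X_i-t_\kappa(X_i)\}.
\]

\begin{thm}\label{thmGP}
Let $\kappa>0$ satisfy
\begin{equation}\label{lind}
\max_{j\le p}\E X_{1j}^2\one\{|X_{1j}|>\kappa\}\le\kappa^2L/n,
\end{equation}
and let $Y\sim N(0,\Sigma)$ be independent of $\Pi_\kappa$. Then, for all $n$, $p$ and $\Sigma$,
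\begin{equation}\label{main}
\rho(\sqrt n\hat\mu,\;Y+\Pi_\kappa)\le C\kappa L^{3/2}/\sqrt n.
\end{equation}
Under (\ref{mom}) one can take $\kappa=(nM_\theta/L)^{1/(2+\theta)}$, and the bound becomes $C\delta_n$.
\end{thm}

\begin{proof}
The last statement holds because the left side of (\ref{lind}) is at most $M_\theta\kappa^{-\theta}$. To prove (\ref{main}), put
\begin{equation}\label{UW}
\tau=\kappa/\sqrt n,\qquad U_i=t_\kappa(X_i)/\sqrt n,\qquad W_i=X_i/\sqrt n-U_i .
\end{equation}
We may assume $\tau L^{3/2}\le1/100$. By (\ref{lind}) and Lemma \ref{lemT},
\begin{equation}\label{basic}
|U_i|_\infty\le\tau,\qquad n\Var(U_{ij})\ge1/2,\qquad n\Prob(W_{ij}\ne0)\le L.
\end{equation}
In particular $n\tau^2\ge1/2$. It suffices to treat closed bounded rectangles. After every vector $x$ is replaced by $(x,-x)\in\R^d$, $d=2p$, these become orthants $\{x\le u\}$. For $B\subset[d]=\{1,\ldots,d\}$ write
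\begin{equation}\label{Delta}
\Delta_B(x)=\max_{j\in B}(x_j-u_j),\qquad \Delta=\Delta_{[d]},\qquad\Delta_\emptyset=-\infty.
\end{equation}
If $N_1,\ldots,N_d$ are binomial variables with means at most $\lambda$, then Jensen's inequality gives
\begin{equation}\label{count}
\E\max_jN_j\le\log\sum_j\E e^{N_j}\le\log d+(e-1)\lambda.
\end{equation}

Let $(U_i')$ and $(W_i')$ be copies of $(U_i)$ and $(W_i)$, independent of each other and of the sample. For $t\in[0,1]$, independently for each $i$, let $U_i^t$ equal $U_i$ with probability $t$ and $U_i'$ otherwise. Define
\[
S^t=\sum_{i=1}^n(U_i^t+W_i),\qquad B_i=\{j:W_{ij}\ne0\text{ or }W_{ij}'\ne0\}.
\]
The rows $(U_i^t,W_i,W_i')$ are i.i.d., and $S^1=\sqrt n\hat\mu$. Steps 1--3 compare $S^1$ with $S^0$.

\medskip\noindent{\it Step 1: anti-concentration.}
Let $n_1=\lceil n/2\rceil$ and $N=\max_j\#\{i\le n_1:j\in B_i\}$. By (\ref{count}), $\E N\le CL$. From the rows $i>n_1$ form $K\ge1/(20\tau^2)$ disjoint blocks of length $r=\lceil4n\tau^2\rceil\le6n\tau^2$. Let $T_b$ be the contribution of block $b$ to $S^t$, and let $T_b'$ be an independent copy.

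The part $D$ of $T_{bj}'-T_{bj}$ that comes from the truncated variables is symmetric. It has variance $v\ge r/n\ge4\tau^2$, and $\E D^4\le3v^2+4\tau^2v\le4v^2$. The Paley--Zygmund inequality gives $\Prob(D^2\ge v/4)\ge9/64$, so $\Prob(D\ge\tau)\ge9/128$. The remaining part is nonzero with probability at most $2rL/n\le12\tau^2L\le1/128$. Hence $\Prob(T_{bj}'-T_{bj}\ge\tau)\ge1/16$.

Let $\mathcal F$ be generated by the rows outside the blocks. Applied conditionally on $\mathcal F$, Lemma \ref{lemK} shows that for every $u$ and $t$,
\begin{align}
\Prob\{-\tau<\Delta(S^t)\le0\mid\mathcal F\}&\le C\tau\sqrt L,\label{ac1}\\
\sum_{i\le n_1}\Prob\{-\tau<\Delta_{B_i^c}(S^t)\le0<\Delta_{B_i}(S^t)\mid\mathcal F\}&\le CN\tau\sqrt L.\label{ac2}
\end{align}

\medskip\noindent{\it Step 2: smoothing.}
We use logistic smoothing, as in Gao and Zhang (2026) and Chernozhukov et al.\ (2026). Let $\omega_0,\ldots,\omega_d$ be standard exponential variables, independent of each other and of everything else, and let $\zeta_j=\tau\log(\omega_0/\omega_j)$. Conditioning on $\omega_0$ gives
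\begin{equation}\label{logit}
F(x):=\Prob(x+\zeta\le u)=\Big(1+\sum_{j\le d}e^{(x_j-u_j)/\tau}\Big)^{-1}.
\end{equation}
We have $\E|\zeta|_\infty\le C\tau L$. Cover $[-|\zeta|_\infty,|\zeta|_\infty]$ by intervals of length $\tau$ and apply (\ref{ac1}) to each of them. This yields
\begin{equation}\label{unsmooth}
|\Prob(S^t\le u)-\E F(S^t)|\le\Prob\{|\Delta(S^t)|\le|\zeta|_\infty\}\le C\tau L^{3/2}.
\end{equation}

\medskip\noindent{\it Step 3: decoupling.}
For $B\subset[d]$, let $a$ and $z$ be the sums of $e^{(x_j-u_j)/\tau}$ over $j\in B$ and over $j\notin B$, respectively. Then $F=(1+z)^{-1}-H_B$, where
\[
H_B(x)=h(a,z):=\frac{a}{(1+z)(1+z+a)}.
\]
Differentiation gives
\[
\tau|\nabla H_B(x)|_1=a|\partial_ah|+z|\partial_zh|\le D_B(x):=\frac{a}{(1+z+a)^2}+\frac{2z\,h(a,z)}{1+z}.
\]
If $|x-x'|_\infty\le\tau$, then each of $a$, $z$, $1+z$ and $1+z+a$ changes by a factor of at most $e$. Therefore $D_B(x')\le e^5D_B(x)$.

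With $V=\sum_{i=2}^n(U_i^t+W_i)$,
\[
\frac{d}{dt}\E F(S^t)=n\E\{F(V+W_1+U_1)-F(V+W_1+U_1')\}.
\]
The right side vanishes if $W_1$ is replaced by $W_1'$. Subtract that version and take $B=B_1$. The terms $(1+z)^{-1}$ cancel, because $W_1$ and $W_1'$ vanish outside $B_1$. By the mean value theorem and the symmetry between $W_1$ and $W_1'$,
\begin{align}
\Big|\frac{d}{dt}\E F(S^t)\Big|&\le2e^5n\E\{D_{B_1}(V+W_1)+D_{B_1}(V+W_1')\}\nonumber\\
&\le4e^{10}n\E D_{B_1}(S^t)\le8e^{10}\sum_{i\le n_1}\E D_{B_i}(S^t).\label{deriv}
\end{align}

Both terms of $D_B$ are controlled by probabilities of thin layers. Put $Z=a+z$, which does not depend on $B$. By (\ref{logit}),
\begin{align*}
\Prob\{-\tau<\Delta(x+\zeta)\le0\}&=\frac1{1+Z}-\frac1{1+eZ}\ge\frac{Z}{2(1+Z)^2},\\
\Prob\{-\tau<\Delta_{B^c}(x+\zeta)\le0<\Delta_B(x+\zeta)\}&=h(a,z)-h(a,ez)\ge\frac{z\,h(a,z)}{2(1+z)},
\end{align*}
where we used $h(a,ez)\le h(a,z)(1+z)/(1+ez)$. The values of $a$ for $B_1,\ldots,B_{n_1}$ sum to at most $NZ$. Hence (\ref{ac1}) and (\ref{ac2}), applied with $u-\zeta$ in place of $u$, bound (\ref{deriv}) by $C\tau\sqrt L\,\E N\le C\tau L^{3/2}$. Together with (\ref{unsmooth}), this gives
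\[
|\Prob(S^1\le u)-\Prob(S^0\le u)|\le C\tau L^{3/2}.
\]

\medskip\noindent{\it Step 4: the two components.}
Let $R_l=\sum_{i\le l}W_i$. In $S^0=\sum_iU_i'+R_n$ the two terms are independent. By Lemma \ref{lemT}, the first can be replaced by $Y$ at a cost of $C\tau L^{3/2}$. It remains to replace $R_n$ by $R_\nu=\Pi_\kappa$, and for this we condition on $Y$ and absorb it into $u$.

If $R_{l-1}\le u$ but $R_l\not\le u$, then $W_l$ is nonzero in the first coordinate in which $R_l$ exceeds $u$. By exchangeability and (\ref{count}), this has probability at most $\{\log d+(e-1)lL/n\}/l$. If $R_l\le u$ but $R_{l-1}\not\le u$, then $W_l$ is nonzero in the first coordinate in which $R_{l-1}$ exceeds $u$. By independence, this has probability at most $L/n$. For $l\ge n/2$ both bounds are at most $CL/n$. Therefore
\[
|\Prob(R_n\le u)-\Prob(R_\nu\le u)|\le\frac{CL}n\E|\nu-n|+\Prob(\nu<n/2)\le\frac{CL}{\sqrt n}\le C\tau L.\qedhere
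\]
\end{proof}

\begin{rmk}
Theorem \ref{thmGP} locates the source of the phase transition: the Gaussian component persists, and $\Pi_\kappa$ ceases to be negligible. If $M_\theta$ also bounds $\E|X_1|_\infty^{2+\theta}$, then $\E|\Pi_\kappa|_\infty\le\sqrt nM_\theta\kappa^{-1-\theta}=\tau L$. Lemma \ref{lemG}(iii) then removes $\Pi_\kappa$, and we recover the worst-case rate in Theorem 2(i) of Chernozhukov et al.\ (2026). In general, the inequality of Anderson (1955) gives
\begin{equation}\label{anderson}
\Prob(|Y+R|_\infty\le t)\le\Prob(|Y|_\infty\le t)\quad\text{for every $R$ independent of $Y$}.
\end{equation}
So when $\delta_n\to0$, Gaussian cutoffs for $\sqrt n|\hat\mu|_\infty$ can fail only by undercovering.
\end{rmk}

The next result shows that no other independent correction improves the rate. For $R=0$, lower bounds of this order were obtained by Chernozhukov et al.\ (2026).

\begin{prop}\label{propLB}
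Let $n\ge1$, $p\ge2$ and $M_\theta\ge2^{2+\theta}\E|N(0,1)|^{2+\theta}$. There is a law with mean zero and unit variances that satisfies (\ref{mom}) and has the following property. For every random vector $R$ independent of $Y$,
\[
\sup_t\big\{\Prob(\sqrt n|\hat\mu|_\infty\le t)-\Prob(|Y+R|_\infty\le t)\big\}\ge c\min(1,\delta_n).
\]
\end{prop}

\begin{proof}
By (\ref{anderson}) we may take $R=0$. Let $L_0=\min(L,n)$, and let $\delta$ be (\ref{delta}) with $L_0$ in place of $L$. If $L_0=n$ then $\delta\ge1$, so $\min(1,\delta)\ge\min(1,\delta_n)$ in all cases.

Choose $m\ge1$ with $2m^2\le p$ and $\log(em)\asymp L_0$. Let $Z\sim N(0,I_m)$, and let $g$ be the median of $\Gamma=|Z|_\infty$. By the classical estimates for Gaussian extremes, there are absolute constants $0<c_0<1<C_0$ such that, with $w=C_0/\sqrt{L_0}$,
\[
\Prob(\Gamma\ge c_0\sqrt{L_0})\ge1/2,\qquad\Prob(|\Gamma-g|\le w)\ge1/2.
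\]
Put $\lambda=c_0^2L_0/64$ and $h=\min(1,\delta)/(2L_0^{3/2})$. Let $\eta$ be Bernoulli$(\lambda/n)$ and let $\xi_1,\ldots,\xi_m$ be random signs, all independent of each other and of $Z$. The coordinates of $X_1$ are
\[
Z_j\pm h\sqrt n\,\eta\,\xi_l,\qquad j,l\le m,
\]
repeated if necessary to reach dimension $p$. Since $(h\sqrt n)^{2+\theta}\lambda/n\le2^{-2-\theta}M_\theta$, their absolute moments of order $2+\theta$ are at most $M_\theta$. They have the common variance $1+h^2\lambda\ge1$, so standardization affects neither this bound nor the argument below.

In distribution, $|Y|_\infty=\Gamma+h\sqrt\lambda\,\Gamma'$, where $\Gamma'$ is an independent copy of $\Gamma$. Also $\sqrt n|\hat\mu|_\infty$ is stochastically at most $\Gamma+hK$, where $K$ is binomial with mean $\lambda$. Let $\phi$ be the projection of $\R$ onto $[g-w,g+2w]$. Then
\[
\E\phi(\sqrt n|\hat\mu|_\infty)\le\E\phi(\Gamma)+h\lambda.
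\]
With probability at least $1/4$, both $|\Gamma-g|\le w$ and $h\sqrt\lambda\,\Gamma'\ge8h\lambda$. Since $8h\lambda\le w$, it follows that $\E\phi(|Y|_\infty)\ge\E\phi(\Gamma)+2h\lambda$. Hence
\[
\int_{g-w}^{g+2w}\big\{\Prob(\sqrt n|\hat\mu|_\infty\le t)-\Prob(|Y|_\infty\le t)\big\}\,dt\ge h\lambda .
\]
The supremum of the integrand is at least $h\lambda/(3w)\ge c\min(1,\delta)$.
\end{proof}

\section{Calibration of Simultaneous Confidence Intervals}\label{secSCI}
We return to unknown $\mu$ and $\sigma_j$, and fix $\alpha\in(0,1)$. The ordinary simultaneous intervals are $\hat\mu_j\pm q\hat s_j/\sqrt n$, $j\le p$. In the \emph{studentized} case $\hat s_j^2=n^{-1}\sum_i(X_{ij}-\hat\mu_j)^2$, and in the \emph{unstudentized} case $\hat s_j=1$. The intervals cover $\mu$ exactly when
\[
T:=\max_{j\le p}\sqrt n|\hat\mu_j-\mu_j|/\hat s_j\le q.
\]
The Gaussian cutoff is the $(1-\alpha)$ quantile of $\max_j|Y_j|/\sigma_j$ or of $|Y|_\infty$, respectively. The usual bootstrap cutoffs are conditional $(1-\alpha)$ quantiles of
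\[
T^e=\max_{j\le p}\Big|\sum_{i=1}^ne_i(X_{ij}-\hat\mu_j)\Big|\Big/(\sqrt n\hat s_j).
\]
Here the weights $e_i$ are i.i.d.\ from a fixed law with mean $0$ and variance $1$ (multiplier bootstrap), multinomial counts minus one (empirical bootstrap), or balanced random signs (half sampling). All of these cutoffs can fail, with or without studentization.

\begin{prop}\label{propFail}
Fix $\theta>0$.
\begin{enumerate}
\item[(i)] If $\log p/\log n\to\infty$, there are laws satisfying (\ref{mom}) with $M_\theta\to1$ under which each of the above cutoffs gives coverage tending to zero.
\item[(ii)] If $p/n^{\theta/2}\to\infty$, no estimator of $\Prob(T\le1/2)$ is uniformly consistent over the laws satisfying (\ref{mom}) with $M_\theta=3^{2+\theta}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $Z_1,\ldots,Z_n$ be independent random signs.

(i) Put $m=\lceil n^{3+\theta}\rceil$, and choose integers $\ell\to\infty$ with $\ell\le\log n$ and $(m+1)^\ell\le p$. Independently mark each row with probability $\ell/(2n)$, and give each marked row a uniform label in $[m]$. Index the coordinates, with repetitions if necessary, by the sets $S\subset[m]$ with $|S|\le\ell$. Define
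\[
X_{iS}=Z_i+n\one\{\text{row $i$ has a label in }S\}.
\]
The indicator has mean at most $\ell^2n^{-4-\theta}$. It follows that $M_\theta\to1$, that $\sqrt n|\mu|_\infty\to0$, and that the Gaussian cutoffs stay bounded.

With probability tending to one, the number $K$ of marked rows lies in $[\ell/4,\ell]$. Some coordinate $S$ then contains all the labels. Let $I$ be the set of rows with a label in $S$, and let $r=|I|$. Uniformly over the $S$ with $r\ge1$,
\[
\sqrt n(\hat\mu_S-\mu_S)=r\sqrt n+O_P(1),\qquad
\frac1{\sqrt n}\sum_ie_i(X_{iS}-\hat\mu_S)=\sqrt n\sum_{i\in I}e_i+O_P(\ell),
\]
and the sample variance is $rn\{1+o_P(1)\}$. The coordinates with $r=0$ contribute $O_P(1)$ to both statistics.

In all three schemes, any $\ell$ of the weights are within $o(1)$ in total variation of i.i.d.\ copies of a fixed variable $\xi$ with mean $0$ and variance $1$. Put $\gamma^2=\max\{\E(\xi^+)^2,\E(\xi^-)^2\}$, so that $\gamma<1$. By the Cauchy--Schwarz inequality and the law of large numbers, $|\sum_{i\in I}e_i|\le\{\gamma+o_P(1)\}\sqrt{rK}$ uniformly over sets $I$ of marked rows. Let $a=\sqrt K$ in the studentized case and $a=K\sqrt n$ otherwise. Then $a\to\infty$ and $T/a\to1$ in probability, whereas $T^e/a\le\gamma+o_P(1)$. This proves (i).

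(ii) Under $P_0$ let $X_{ij}=Z_i$ for all $j$. Under $P_1$, independently for each row and with probability $1/n$, add $H=(np)^{1/(2+\theta)}$ to one uniformly chosen coordinate. Both laws satisfy the moment bound, and $H/\sqrt n\to\infty$ while $\sqrt n|\mu|_\infty\to0$. On the event that some row is altered, $T\ge1-o_P(1)$. Hence, with $\beta=\Prob\{|N(0,1)|\le1/2\}$,
\[
P_0(T\le1/2)\to\beta,\qquad P_1(T\le1/2)\to\beta/e.
\]
However, $P_1(A)\ge(1-1/n)^nP_0(A)$ for every event $A$ determined by the sample. An estimator that is consistent under $P_0$ is therefore inconsistent under $P_1$.
\end{proof}

In view of (ii), we look for a cutoff that moves with the outliers in the sample at hand. Put $k=\lceil\log(np)\rceil$. In each column, raise the $k$ smallest values to the $(k+1)$-th smallest, and lower the $k$ largest to the $(k+1)$-th largest. Call the resulting vectors $\tilde X_i$ and their mean $\tilde\mu$. With independent random signs $\varepsilon_i$, define
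\begin{equation}\label{Tstar}
T^*=\max_{j\le p}\frac1{\hat s_j}\Big|\sqrt n(\hat\mu_j-\tilde\mu_j)+\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i(\tilde X_{ij}-\tilde\mu_j)\Big|.
\end{equation}
The signs split the sample at random, so the second term is a version of the truncated half sampling of Lou and Wu (2017). The first term is held fixed. Draw $J$ independent sign vectors, let $F_J$ be the empirical distribution function of the resulting $T_1^*,\ldots,T_J^*$, and put $\hat q_{1-\alpha}=\inf\{t:F_J(t)\ge1-\alpha\}$.

\begin{thm}\label{thmSCI}
Fix $\theta>0$. Assume (\ref{mom}), $J\to\infty$ and
\begin{equation}\label{cond}
M_\theta^2\{\log(np)\}^{4+3\theta}=o(n^\theta).
\end{equation}
Then, for arbitrary $\Sigma$ and in both the studentized and the unstudentized case,
\[
\Prob\big(|\hat\mu_j-\mu_j|\le\hat q_{1-\alpha}\hat s_j/\sqrt n\ \text{ for all }j\le p\big)\to1-\alpha.
\]
In the studentized case, moreover, $\hat q_{1-\alpha}=O_P(\sqrt{\log(np)})$.
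\end{thm}

\begin{proof}
Let $V=\Prob(T^*<T\mid X_1,\ldots,X_n)$. Coverage is the event $F_J(T-)<1-\alpha$, and $F_J(T-)-V\to0$ in probability. It is thus enough to show that $V$ is asymptotically uniform on $[0,1]$. By the method of moments, this follows if for each fixed $m\ge1$,
\begin{equation}\label{rank}
\E V^m=\Prob\Big(T>\max_{1\le b\le m}T_b^*\Big)\to\frac1{m+1}.
\end{equation}

Standardize so that $\mu=0$ and $\sigma_j=1$. In the unstudentized case, the $\hat s_j$ then become positive constants. Take $\kappa=(e^3nM_\theta/k)^{1/(2+\theta)}$ and define $\tau,U_i,W_i$ by (\ref{UW}). By (\ref{cond}), $\tau k^{3/2}\to0$, and for large $n$ we have $2k<n$ and $\kappa\ge1$. Let $\varepsilon_i^b$ be the signs used in $T_b^*$, put $\varepsilon_i^0=1$ and $T_0^*=T$, and define
\[
G^b=\sum_i\varepsilon_i^bU_i\quad(0\le b\le m),\qquad R=\sum_iW_i .
\]
Bernstein's inequality and the bias bounds in the proof of Lemma \ref{lemT} give
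\begin{equation}\label{bern}
|G^b|_\infty=O_P(\sqrt k),\qquad\max_j\Big|\sum_iU_{ij}^2-1\Big|=O_P(\tau\sqrt k).
\end{equation}

\medskip\noindent{\it Step 1: reduction to a fixed truncation level.}
Let $N_j=\#\{i:W_{ij}\ne0\}$. Since $\E N_j\le k/e^3$, we have $\Prob(N_j\ge k)\le(e\E N_j/k)^k\le e^{-2k}$. So $\max_jN_j\le k$ with probability at least $1-1/n$, and we work on this event.

Both winsorization points of each column then lie in $[-\kappa,\kappa]$. Consequently $\tilde X_{ij}$ and $t_\kappa(X_{ij})$ differ for at most $2k$ rows, by at most $2\kappa$ each. This gives $|\sqrt n\tilde\mu-G^0|_\infty\le4k\tau$ and $|\tilde\mu|_\infty=O_P(\sqrt{k/n})=O_P(k\tau)$. Hence the expression inside the absolute value in (\ref{Tstar}) is $G_j^b+R_j+O_P(k\tau)$, uniformly in $j$. For $b=0$ we have $\sqrt n\hat\mu=G^0+R$ exactly.

Next we replace $\hat s_j$ by a function $s_j$ of the column $(W_{ij})_{i\le n}$. In the unstudentized case take $s_j=\hat s_j$. In the studentized case let $Q_j=\sum_i(W_{ij}^2+2\tau|W_{ij}|)$. Then
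\[
\hat s_j^2=\sum_iU_{ij}^2+Q_j-(G_j^0+R_j)^2/n,
\]
and we put $s_j^2=1+Q_j-R_j^2/n$. Since $R_j^2\le N_jQ_j$, we always have $s_j\ge1$, and on our event $|R_j|\le\sqrt{2k}\,s_j$. By (\ref{bern}), uniformly in $j$,
\[
|\hat s_j-s_j|\le|\hat s_j^2-s_j^2|/s_j=O_P(\tau\sqrt k+k/n)=O_P(\tau\sqrt k).
\]
Each numerator $x_j$ of the statistics satisfies $|x_j|/s_j=O_P(\sqrt k)$, uniformly in $j$. Writing $x_j/\hat s_j=\{x_j+x_j(s_j-\hat s_j)/\hat s_j\}/s_j$, we obtain in both cases
\begin{equation}\label{repr}
T_b^*=\max_j|G_j^b+R_j+E_j^b|/s_j,\qquad|E^b|_\infty=O_P(k\tau),\qquad0\le b\le m.
\end{equation}
In the studentized case this shows that $T^*=O_P(\sqrt k)$. The bound on $\hat q_{1-\alpha}$ follows from Markov's inequality.

\medskip\noindent{\it Step 2: decoupling.}
We apply Lemma \ref{lemD} with coordinates $(b,j,\pm)$. The entries of row $i$ are $\pm\varepsilon_i^bU_{ij}$ and $\pm W_{ij}$. The shifts are $\pm R_j$, the scales are $s_j$, and $I$ consists of the coordinates with $b=0$. Let $G$, $E$ and $W$ denote the stacked arrays, let $G'$ be an independent copy of $G$, and let $\Psi$ be the function in that lemma. By (\ref{repr}), the event in (\ref{rank}) is $\{\Psi(G+E,W)>0\}$, up to an event of vanishing probability.

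Choose $y=y_n$ with $k\tau=o(y)$ and $y\sqrt k\to0$. Since $\Psi$ is $1$-Lipschitz, $|\Psi(G+E,W)-\Psi(G,W)|\le y$ with probability tending to one. Lemma \ref{lemD}, applied to piecewise linear functions with slope $1/y$, now gives
\begin{equation}\label{sandwich}
\Prob\{\Psi(G',W)>2y\}-o(1)\le\E V^m\le\Prob\{\Psi(G',W)>-2y\}+o(1).
\end{equation}

\medskip\noindent{\it Step 3: the rank in the decoupled model.}
Fix any value of $W$, and let $z=\pm2y$. Then $\Psi(G',W)>z$ exactly when $A_0>\max_{b\ge1}A_b$, where
\[
A_0=\max_j\frac{|G_j'^{\,0}+R_j|-z}{s_j},\qquad A_b=\max_j\frac{|G_j'^{\,b}+R_j|+z}{s_j}.
\]
The vector $(\varepsilon_1^bX_1)_{0\le b\le m}$ is centered and satisfies (\ref{mom}). Its covariance matrix is block diagonal with blocks $\Sigma$. Because $t_\kappa$ is odd, Lemma \ref{lemT} applies to $(G'^{\,0},\ldots,G'^{\,m})$. The event $\{A_b\le t_b\text{ for all }b\}$ is a rectangle in this vector, and Lemma \ref{lemG}(iii) removes the shift $z$. Therefore
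\[
\sup_{t_0,\ldots,t_m}\Big|\Prob(A_b\le t_b,\ 0\le b\le m)-\prod_{b=0}^mH(t_b)\Big|=O(\tau k^{3/2}+y\sqrt k)\to0
\]
uniformly in the value of $W$, where $H$ is the distribution function of $\max_j|Y_j+R_j|/s_j$.

The function $H$ is continuous. So along any sequence of values of $W$, the vector $(H(A_0),\ldots,H(A_m))$ converges in law to a vector of independent uniform variables. Hence $\Prob(A_0>\max_{b\ge1}A_b)\to1/(m+1)$ uniformly in $W$. Now (\ref{sandwich}) proves (\ref{rank}).
\end{proof}

\begin{rmk}
Theorem \ref{thmSCI} holds along every sequence of laws, hence uniformly over the class (\ref{mom}). For bounded $M_\theta$, condition (\ref{cond}) reads $\log p=o(n^{\theta/(4+3\theta)})$. Cavaliere and Georgiev (2020) showed in other settings that a bootstrap can be valid without estimating the unconditional law. Cavaliere, Georgiev and Taylor (2013) condition on the magnitudes of scalar observations with infinite variance. In (\ref{Tstar}) the outliers keep their signs as well, and no symmetry is assumed.
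\end{rmk}

\begin{rmk}
The optimality in Proposition \ref{propLB} concerns the approximation. We do not claim that (\ref{cond}) is necessary for exact coverage. Nor does calibration make $\hat\mu$ a better estimator, so the unstudentized intervals are long whenever its largest error is large. The studentized intervals keep a cutoff of at most Gaussian order, and they are long only in coordinates with a large sample variance.
\end{rmk}

\section{Appendix}
In the first lemma, part (i) is Theorem 1 of Chernozhukov et al.\ (2026), after rescaling. Part (ii) is Proposition 2.1 of Chernozhukov et al.\ (2022). Part (iii) is Nazarov's inequality; see Lemma A.1 of Chernozhukov, Chetverikov and Kato (2017). Orthant bounds pass to rectangles by doubling the coordinates.

\begin{lem}\label{lemG}
Let $Z$ be a centered Gaussian vector in $\R^p$ whose coordinates have variances at least $1/2$.
\begin{enumerate}
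\item[(i)] If $\xi_1,\ldots,\xi_n$ are independent and centered, $|\xi_i|_\infty\le\tau$ and $\Cov(\sum_i\xi_i)=\Cov(Z)$, then $\rho(\sum_i\xi_i,Z)\le C\tau L^{3/2}$.
\item[(ii)] If $Z'$ is centered Gaussian and all entries of $\Cov(Z)-\Cov(Z')$ are at most $\epsilon$ in absolute value, then $\rho(Z,Z')\le C\sqrt\epsilon\,L$.
\item[(iii)] For $u,v\in\R^p$, $|\Prob(Z\le u)-\Prob(Z\le v)|\le C|u-v|_\infty\sqrt L$.
\end{enumerate}
\end{lem}

The next lemma combines these results with the truncation estimates of Lou and Wu (2017).

\begin{lem}\label{lemT}
Let $\mu=0$, $\sigma_j=1$ and $\ell\ge L$. With the notation (\ref{UW}), suppose that $\Lambda:=\max_j\E X_{1j}^2\one\{|X_{1j}|>\kappa\}\le\tau^2\ell$. Let $G=\sum_{i\le n}U_i$. Then the entries of $\Cov(G)-\Sigma$ are at most $4\tau^2\ell$ in absolute value, and $\rho(G,Y)\le C\tau\ell^{3/2}$.
\end{lem}

\begin{proof}
Let $V=X_1-t_\kappa(X_1)$. Then $\E V_j^2\le\Lambda$ and $\E|V_j|\le\Lambda/\kappa$, and $\E t_\kappa(X_1)=-\E V$. Hence $|\E G|_\infty\le\Lambda/\tau\le\tau\ell$. Also
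\[
|\E X_{1j}X_{1l}-\E t_\kappa(X_{1j})t_\kappa(X_{1l})|\le\E|V_jV_l|+\kappa\E|V_j|+\kappa\E|V_l|\le3\Lambda
\]
and $|\E V_j\,\E V_l|\le\Lambda$. This proves the first claim. For the second we may assume $4\tau^2\ell\le1/2$. Apply Lemma \ref{lemG}(i) to $G-\E G$, then (ii) to change the covariance matrix, and (iii) to remove $\E G$.
\end{proof}

Kane (2014) bounded the average sensitivity of an intersection of halfspaces by classifying points according to the first violated constraint. O'Donnell, Servedio and Tan (2022) used this idea to prove a bound like (\ref{K1}) for sums of random signs. The new ingredient below is (\ref{K2}). It treats all the orthants obtained by deleting one of the sets $B_i$, and it pays only for the overlap of these sets, however many there are.

\begin{lem}\label{lemK}
Let $T_1,\ldots,T_K$ be independent random vectors in $\R^d$ with sum $S$, and let $(T_b')$ be an independent copy of $(T_b)$. Suppose that $\Prob(T_{bj}'-T_{bj}\ge\tau)\ge\beta$ for all $b,j$, where $\tau,\beta>0$. Let $B_1,\ldots,B_m\subset[d]$ be fixed sets such that each $j$ lies in at most $N$ of them. Put $\gamma=\{2\log(2d)/K\}^{1/2}$. Then, with the notation (\ref{Delta}), for every $u$,
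\begin{align}
\Prob\{-\tau<\Delta(S)\le0\}&\le6\gamma/\beta,\label{K1}\\
\sum_{i=1}^m\Prob\{-\tau<\Delta_{B_i^c}(S)\le0<\Delta_{B_i}(S)\}&\le18N\gamma/\beta.\label{K2}
\end{align}
\end{lem}

\begin{proof}
Let $S^b=S-T_b+T_b'$, $\eta_{bj}=\mathrm{sgn}(T_{bj}'-T_{bj})$ and $\eta_{b\infty}=0$. A bar denotes the average over $b$. Hoeffding's maximal inequality gives $\E\max_j|\bar\eta_j|\le\gamma$. Let $\Omega$ be the event that, for every $j$, at least $\beta K/2$ indices $b$ satisfy $T_{bj}'-T_{bj}\ge\tau$. The same maximal inequality and Markov's inequality give $\Prob(\Omega^c)\le2\gamma/\beta$.

Let $\iota_B(x)=\min\{j\notin B:x_j>u_j\}$, with $\min\emptyset=\infty$, and define
\[
e_b(B)=\eta_{b,\iota_B(S^b)}-\eta_{b,\iota_B(S)}.
\]
If $\iota_B(S^b)<\iota_B(S)$, then coordinate $\iota_B(S^b)$ has increased, so the first sign is $1$. If $\iota_B(S^b)>\iota_B(S)$, then coordinate $\iota_B(S)$ has decreased, so the second sign is $-1$. Thus $e_b(B)\ge0$ always, and $e_b(B)=1$ when $\iota_B(S^b)<\iota_B(S)=\infty$.

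Exchanging $T_b$ and $T_b'$ shows that $\E\bar e(B)=-2\E\bar\eta_{\iota_B(S)}$. Moreover, $\iota_{B_i}(x)=\iota_\emptyset(x)$ unless $\iota_\emptyset(x)\in B_i$, which happens for at most $N$ indices $i$. Therefore
\begin{equation}\label{energy}
\E\bar e(\emptyset)\le2\gamma,\qquad\sum_i\E\{\bar e(B_i)-\bar e(\emptyset)\}\le4N\gamma.
\end{equation}
On $\Omega\cap\{-\tau<\Delta(S)\le0\}$, the coordinate attaining $\Delta(S)$ exceeds its threshold in $S^b$ for at least $\beta K/2$ indices $b$. So $\bar e(\emptyset)\ge\beta/2$ on this event, and (\ref{K1}) follows.

Let $\chi_{bi}$ indicate that $B_i$ contains $\iota_\emptyset(S)$ or $\iota_\emptyset(S^b)$. If $\chi_{bi}=0$ then $e_b(B_i)=e_b(\emptyset)$. Hence
\[
e_b(B_i)\chi_{bi}=e_b(B_i)-e_b(\emptyset)+e_b(\emptyset)\chi_{bi}.
\]
Since $\sum_i\chi_{bi}\le2N$ and $e_b(\emptyset)\ge0$, (\ref{energy}) gives $K^{-1}\sum_{b,i}\E\{e_b(B_i)\chi_{bi}\}\le8N\gamma$.

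Let $\mathcal E_i$ be the $i$-th event in (\ref{K2}). On $\mathcal E_i$ we have $\iota_\emptyset(S)\in B_i$. So $\chi_{bi}=1$ for all $b$, and at most $N$ of these events occur together. On $\Omega\cap\mathcal E_i$ we have $\bar e(B_i)\ge\beta/2$, as before. Thus
\[
\sum_i\Prob(\mathcal E_i)\le16N\gamma/\beta+N\Prob(\Omega^c)\le18N\gamma/\beta.\qedhere
\]
\end{proof}

The last lemma decouples a comparison of two maxima, which is not a rectangle event. The shift of Laplace noise in its proof is borrowed from the sparse vector technique in differential privacy (Dwork and Roth, 2014).

\begin{lem}\label{lemD}
Let $(U_i,W_i)$, $i\le n$, be i.i.d.\ pairs of vectors in $\R^d$ with $|U_i|_\infty\le\tau$ and $n\Prob(W_{ij}\ne0)\le\ell$, where $\ell\ge\log(ed)$. Let $r_j\in\R$ and $s_j>0$ be measurable functions of the $j$-th column of $W=(W_{ij})$, and let $\emptyset\ne I\subsetneq[d]$. For $g\in\R^d$, let $\Psi(g,W)$ be the unique solution $y$ of
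\begin{equation}\label{root}
\max_{j\in I}\frac{g_j+r_j-y}{s_j}=\max_{j\notin I}\frac{g_j+r_j+y}{s_j}.
\end{equation}
Then $\Psi$ is $1$-Lipschitz in $g$ for the norm $|\cdot|_\infty$. Let $G=\sum_iU_i$, and let $G'$ be a copy of $G$ independent of $W$. For every bounded Lipschitz function $\psi$,
\[
|\E\psi(\Psi(G,W))-\E\psi(\Psi(G',W))|\le C\tau\ell\,\mathrm{Lip}(\psi).
\]
\end{lem}

\begin{proof}
The left side of (\ref{root}) minus the right side decreases strictly and continuously from $\infty$ to $-\infty$. It does not decrease if $g$ moves by at most $\epsilon$ and $y$ is lowered by $\epsilon$. This proves uniqueness and the Lipschitz property. Call the smallest maximizers on the two sides of (\ref{root}), at the solution, the \emph{active pair} of $(g,W)$. Lowering or deleting other coordinates changes neither the solution nor the active pair.

Let $\xi_0,\ldots,\xi_d$ be i.i.d.\ with density $e^{-|x|}/2$, independent of everything else, and put $\zeta_j=\tau(\xi_0+\xi_j)$. Since $\E|\zeta|_\infty\le C\tau\ell$, it suffices to compare $G+\zeta$ with $G'+\zeta$. For fixed $W$, $g$, $g'$ with $|g-g'|_\infty\le2\tau$, and for each pair $(j,l)$,
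\begin{equation}\label{dp}
\Prob\{(j,l)\text{ is active for }(g+\zeta,W)\}\le e^{10}\,\Prob\{(j,l)\text{ is active for }(g'+\zeta,W)\}.
\end{equation}
To see this, decrease $\xi_0$ by $2$, and for $a\in\{j,l\}$ increase $\xi_a$ by $2+(g_a-g_a')/\tau\in[0,4]$. This translation changes the density by a factor of at most $e^{10}$. The new vector $g'+\zeta$ equals the old vector $g+\zeta$ in coordinates $j$ and $l$, and is no larger elsewhere.

Let $(U_i')$ be an independent copy of $(U_i)$. Define $U_i^t$ as in the proof of Theorem \ref{thmGP}, and put $G^t=\sum_iU_i^t$ and $G_{-i}=G^t-U_i^t$. Write $\Phi(g,W)=\psi(\Psi(g+\zeta,W))$. Then
\[
\frac d{dt}\E\Phi(G^t,W)=\sum_i\E\{\Phi(G_{-i}+U_i,W)-\Phi(G_{-i}+U_i',W)\}.
\]
Let $W^{-i}$ be $W$ with row $i$ set to zero, and let $B_i=\{j:W_{ij}\ne0\}$. The $i$-th expectation vanishes if $W$ is replaced by $W^{-i}$. Subtracting that version leaves a combination of four values of $\Phi$, bounded by $4\tau\,\mathrm{Lip}(\psi)$. If none of the four active pairs meets $B_i$, the combination is zero, because all four values can then be computed with the columns in $B_i$ deleted.

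Now apply (\ref{dp}) conditionally on everything except $\zeta$. The absolute value of the derivative is at most $C\tau\,\mathrm{Lip}(\psi)\sum_i(p_i+p_i')$, where $p_i$ and $p_i'$ are the probabilities that $B_i$ meets the active pair of $(G^t+\zeta,W)$ and of $(G_{-i}+\zeta,W^{-i})$, respectively. The first pair does not depend on $i$, so (\ref{count}) gives
\[
\sum_ip_i\le2\E\max_j\#\{i:W_{ij}\ne0\}\le C\ell.
\]
The second pair is independent of $B_i$, so $p_i'\le2\ell/n$. Integration over $t\in[0,1]$ completes the proof.
\end{proof}

\end{document}
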